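# Exact Limits of Bitstream Extraction in Sequential Massive Random Access to Gaussian Sources with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In Sequential Massive Random Access (SMRA), a source is encoded once, and each client receives a part of the stored bits that depends on its previous request. For Gaussian sources with memory, Dupraz, Maugey, Roumy and Kieffer proposed an incremental code meant to serve every client at its Wyner–Ziv rate. We give two exact results on how closely this goal can be approached.

First, let the source be white, and let the previous requests be conditionally independent given the source, with conditional spectra that are all the rearrangements of a step spectrum on $K$ bands. As $K\to\infty$, we find the single-letter trade-off between transmission rate, distortion, and the exponent of the number of distinct extracted substreams. With $e^{o(K)}$ substreams, a white test channel without water-filling is optimal, whatever the storage.

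Second, we find the worst-case trade-off, over stationary Gaussian models, between storage overhead and the clients' loss in Lagrangian rate-distortion cost. For clients with a common water level, the smallest loss that one incremental bitstream can guarantee is $0.1083\ldots$ bit per symbol.

## 1 Introduction

A server that faces a very large number of clients cannot re-encode its data for each of them. In SMRA [1, 2], a source $X$ is therefore compressed offline. A client arrives with one of $M$ possible previous requests $Y_j$ in its memory, and the server only extracts some of the stored bits. For lossless coding, one incremental bitstream is doubly optimal [2]: each client reads a prefix whose rate is its conditional entropy, and nothing is stored beyond the longest prefix.

Dupraz et al. [1] considered the lossy problem in which the covariance of $X$ given $Y_j$ is Toeplitz. They quantize $X$ through a white test channel and bin the codewords incrementally. They then appeal to water-filling to obtain the Wyner–Ziv rates. However, water-filling asks for a different test channel for each previous request, whereas the codebook is shared. The question is whether any code can overcome this, and at what cost. We give two answers.

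1. For previous requests whose conditional spectra are the rearrangements of one step spectrum, Theorem 3 gives the optimal rate for every exponential budget of distinct substreams, in the limit of many bands. Among incremental codes, the white test channel of [1] is exactly optimal on these families. In particular, the water-filling step of [1] cannot in general be carried out within one incremental bitstream.
2. Theorem 5 gives the exact storage overhead needed, in the worst case over models, to keep every client within $\varepsilon$ of its optimal Lagrangian cost. Each client may have its own water level. In this worst-case sense, it also prices the separate control of the clients' qualities, which [1] leaves open.

The lower bounds hold even though, as in [1], the offline encoder sees all the possible previous requests.

Section 2 defines the codes and the sources. Section 3 reviews earlier bounds. Section 4 states and proves the results, and ends with examples.

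## 2 Lossy SMRA codes and source model

### 2.1 Notations

Logarithms are natural, and rates are in nats unless bits are specified. We write $x^+=\max(x,0)$ and $\ln^+x=(\ln x)^+$. Spectra are functions on $[0,1]$, and $\int$ is the integral over this interval. The $n\times n$ Toeplitz matrix $T_n(f)$ has entries $\int f(\omega)\cos(\pi(k-l)\omega)\,d\omega$.

A component with conditional variance $\lambda$, described through a Gaussian test channel of precision (inverse noise variance) $t\ge0$, has rate, distortion and Lagrangian cost
$$
r(\lambda,t)=\tfrac12\ln(1+\lambda t),\qquad d(\lambda,t)=\frac{\lambda}{1+\lambda t},\qquad c_\theta(\lambda,t)=r(\lambda,t)+\frac{d(\lambda,t)}{2\theta}.
$$
Here $\theta>0$ is the water level. As a function of $t$, the cost decreases strictly up to $t^*_\theta(\lambda)=(1/\theta-1/\lambda)^+$ and increases strictly afterwards. We denote its minimum by $c^*_\theta(\lambda)$. With $\psi(y)=\ln y+1/y-1$ and $p=\theta/\lambda$,
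$$
2\big(c_\theta(\lambda,t)-c^*_\theta(\lambda)\big)=\psi(p+\theta t)-\psi(\max(p,1)).\tag{1}
$$

### 2.2 Coding scheme

**Definition 1 (SMRA code).** Let $\mathcal J$ be the set of the $M$ possible previous requests. A code of length $n$ consists of:

- an offline encoder, which maps $(X^n,(Y_j^n)_{j\in\mathcal J})$ to a binary string $W$ of fixed rate $S$;
- for each $j$, a fixed set $\mathcal I_j$ of positions, which defines a substring $W_j$ of rate $R_j$;
- for each $j$, a decoder, which estimates $X^n$ from $(W_j,Y_j^n)$ with mean squared error $D_j$ per symbol.

The *number of substreams* $N$ is the number of distinct sets $\mathcal I_j$. The *storage overhead* is $S-\max_jR_j$. The code is *incremental* if every $W_j$ is a prefix of $W$ and the overhead is zero.

In [1], the string is moreover cut into $M$ indices, each extracted in full or not at all. Our lower bounds do not need this restriction. Our codes satisfy it, except that those with positive overhead in Theorem 5 may use a larger finite number of indices.

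### 2.3 Gaussian sources with memory

A *model* is a finite collection of jointly stationary centered Gaussian processes $X,(Y_j)$ with bounded spectral densities, such that $X-Y_j$ is independent of $Y_j$ and has a spectral density $\lambda_j$ bounded away from zero. As in [1], the law of $X^n$ given $Y_j^n$ is then $\mathcal N(Y_j^n,T_n(\lambda_j))$.

The Wyner–Ziv function $R_j^{\rm WZ}(D)$ is given by reverse water-filling on $\lambda_j$ [3]. Thus $\min_D\{R^{\rm WZ}_j(D)+D/(2\theta)\}=\int c^*_\theta(\lambda_j)$. The *loss* of a client with water level $\theta_j$ is
$$
L_j=R_j+\frac{D_j}{2\theta_j}-\int c^*_{\theta_j}(\lambda_j).
$$
If $L_j\le\varepsilon$, then $R_j\le R_j^{\rm WZ}(D_j)+\varepsilon$.

In a *band model*, $[0,1]$ is cut into intervals of lengths $\alpha_1,\dots,\alpha_K$. On band $b$, the spectrum of $X$ is a constant $\sigma_b^2$, and $\lambda_j$ is a constant $\lambda_{j,b}\in(0,\sigma_b^2]$. To construct $Y_j$, filter $X$ with gain
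$$g_{j,b}=(1/\lambda_{j,b}-1/\sigma_b^2)^{1/2}$$
on band $b$, add unit white Gaussian noise, and take the conditional expectation of $X$ given the result. The noises are independent for different $j$.

Let $\Lambda>0$ be a random variable with finitely many values and rational probabilities, and fix $\sigma^2>\max\Lambda$. Let $K$ be a multiple of the denominators of these probabilities. The *rearrangement family* $\mathcal F_K$ is the band model with $\alpha_b=1/K$, $\sigma_b^2=\sigma^2$, and one previous request for each sequence $(\lambda_{j,1},\dots,\lambda_{j,K})$ whose empirical law is the law of $\Lambda$. All its clients have the same Wyner–Ziv function.

**Definition 2.** A triple $(R,D,\rho)$ is *achievable* if, for every $\eta>0$ and infinitely many $K$, there are arbitrarily long codes for $\mathcal F_K$ with $R_j\le R+\eta$ and $D_j\le D+\eta$ for all $j$, and $N\le e^{K(\rho+\eta)}$. The storage rate is not constrained.

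## 3 Known bounds

When all clients receive the same string, SMRA is the problem of Heegard and Berger [4], or that of Kaspi [5] when the encoder sees the side information. For scalar memoryless Gaussian sources, the side informations are degraded. This case is treated for many decoders by Tian and Diggavi [6], who also consider incremental transmission, and by Ng et al. [7].

Spectra that cross are not degraded. Watanabe [8] solved the case of two decoders and two components degraded in opposite orders, and showed that coding the components separately is suboptimal. Unal and Wagner [9] solved several two-decoder vector Gaussian classes. Like these works, our converse enhances the side information, and Lemma 8 below is an entropy-power counterpart of the variance-drop lemma used in [9]. Here we handle exponentially many non-degraded decoders, grouped arbitrarily into substreams, and an encoder that sees their side information.

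The white curve $(\mathbb E\,r(\Lambda,t),\mathbb E\,d(\Lambda,t))$ also arises in a different problem, where the decoder does not know the distortion metric. Harbuzova, Ordentlich and Polyanskiy [10] show that it is achievable there, that it lies within $0.11$ bit of water-filling, and that two-level spectra give the largest gap. The numerical size of this gap is thus due to them. We show that in SMRA no incremental code avoids it. Finally, describing an allocation over bands by a covering code is an idea from limited-feedback multicarrier transmission [11].

## 4 Exact trade-offs for correlated Gaussian sources

**Theorem 3.** For the rearrangement families of $\Lambda$, the achievable set is the closure of the set of triples $(R,D,\rho)$ such that
$$
R\ge\mathbb E\Big[\tfrac12\ln(1+\Lambda T)\Big],\qquad D\ge\mathbb E\Big[\frac{\Lambda}{1+\Lambda T}\Big],\qquad \rho\ge I(\Lambda;T)\tag{2}
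$$
for some finite-valued random variable $T\ge0$ jointly distributed with $\Lambda$.

The variable $T$ is the precision given to a band. The number of substreams limits how much it can depend on the client's spectrum. The two extreme cases are as follows.

**Corollary 4.** Consider the same families.

(a) Let $\delta>0$, $D=\mathbb E[\Lambda\delta/(\Lambda+\delta)]$ and $R_\delta=\mathbb E[\frac12\ln(1+\Lambda/\delta)]$. Then $(R,D,0)$ is achievable if and only if $R\ge R_\delta$. As $K\to\infty$, $R_\delta$ is both the least value of $\max_jR_j$ for incremental codes and the least storage rate for arbitrary codes at distortion $D$. It is strictly larger than the Wyner–Ziv rate unless $\Lambda$ is constant.

(b) Let $(R,D)$ be the Wyner–Ziv point at water level $\theta$. Then $(R,D,\rho)$ is achievable if and only if $\rho\ge H(\max(\Lambda,\theta))$.

Our second theorem concerns all models. For $\varepsilon>0$, define $q,\tau\in(0,1)$ and $s>0$ by
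$$
\psi(q)=2\varepsilon,\qquad \ln\frac{1+\tau}{1-\tau}-\tau=2\varepsilon,\qquad s=\frac{4\tau}{1-\tau^2}.\tag{3}
$$
Given $\beta\ge1$, say that $(\varepsilon,\Delta)$ is *guaranteed* if the following holds. For every model, all water levels with $\max_j\theta_j\le\beta\min_j\theta_j$, and every $\eta>0$, there are arbitrarily long codes with all losses at most $\varepsilon+\eta$ and storage overhead at most $\Delta+\eta$.

**Theorem 5.** For $\varepsilon>0$ and $\beta\ge1$, the pair $(\varepsilon,\Delta)$ is guaranteed if and only if
$$
\Delta\ge\tfrac12\ln^+\frac{\beta q}{s}.\tag{4}
$$
Incremental codes guarantee the loss $\varepsilon$ if and only if $s\ge\beta q$.

As $\varepsilon$ grows, $q$ decreases and $s$ increases. For $\beta=1$ they meet at
$$\varepsilon^*=0.07508\ldots\text{ nat}=0.1083\ldots\text{ bit}.$$
This loss is guaranteed by the white test channel of [1] with noise variance $\theta/s\approx1.652\,\theta$, whatever the spectra. As $\varepsilon\to0$, the right side of (4) is $\frac12\ln\frac{\beta}{8\varepsilon}+o(1)$. It does not depend on the number of previous requests.

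### 4.1 Proofs of achievability

We use the incremental binning of [1, 2] in several layers. Layer $l$ has a bounded measurable precision spectrum $\varphi_l\ge0$ and is served to a set $\mathcal J_l$ of clients. Let $t_j^{(l)}$ be the sum of the $\varphi_i$ with $i\le l$ and $j\in\mathcal J_i$, and let $t_j$ be its final value.

**Lemma 6.** For any model and any finite list of layers, the following performance is approached as $n\to\infty$. Each layer is stored as one string. Client $j\in\mathcal J_l$ reads a prefix of string $l$ of rate
$$
R_{j,l}=\int\big(r(\lambda_j,t_j^{(l)})-r(\lambda_j,t_j^{(l-1)})\big),
$$
and this string ends with the longest prefix read. Hence $R_j=\int r(\lambda_j,t_j)$. The distortion is $D_j\le\int d(\lambda_j,t_j)$.

*Proof.* **Test channel.** Let $U_l=T_n(\varphi_l)^{1/2}X^n+\Psi_l$, with independent standard Gaussian vectors $\Psi_l$. Given $Y_j^n$ and the layers of client $j$ up to $l$, the inverse covariance of $X^n$ is $T_n(\lambda_j)^{-1}+T_n(t_j^{(l)})$.

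Its eigenvalues stay in a compact subset of $(0,\infty)$ and are asymptotically distributed as $1/\lambda_j+t_j^{(l)}$. This follows from Szegő's theorem and from $\|T_n(f)T_n(g)-T_n(fg)\|_F^2=o(n)$ for bounded $f,g$ [12]. Let $\tilde Y$ consist of $Y_j^n$ and the client's layers before $l$. Then $I(X^n;U_l|\tilde Y)/n\to R_{j,l}$, and the final linear estimation error tends to $\int d(\lambda_j,t_j)$.

**Random code generation and encoding.** Independently for each layer, draw $\lceil\exp(I(X^n;U_l)+n\eta)\rceil$ codewords from the law of $U_l$, and label each with independent fair bits. Select a codeword $u$ with probability proportional to the density of $X^n$ given $U_l=u$, and store its label.

**Decoding.** Client $j$ reads $I(X^n;U_l|\tilde Y)+3n\eta$ nats of the label, rounded up to whole bits. It looks for a unique codeword that has this prefix and whose information density with $\tilde Y$ is at least $I(U_l;\tilde Y)-n\eta$.

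**Probability of error.** The variance of a Gaussian information density is the sum of the squared canonical correlations, hence at most $n$. All the information densities therefore concentrate.

By the soft-covering lemma [13], for each $l$ the joint law of the codebook of layer $l$, its selected index, the sources and the other selected codewords is within $o(1)$ in total variation of the following ideal law. The index is uniform, the sources and selected codewords have the test-channel law, and the unselected codewords are independent of them.

Under the ideal law, the correct codeword passes the test with probability tending to one. Each other codeword passes it with probability at most $\exp(-I(U_l;\tilde Y)+n\eta)$. Since $I(X^n;U_l)-I(U_l;\tilde Y)=I(X^n;U_l|\tilde Y)$, the probability that some wrong codeword passes and has the right prefix is $O(e^{-n\eta})$. A union bound covers all clients and layers.

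**Distortion.** The squared error of the linear estimate concentrates around its mean. Fix the codebooks and the encoder's randomness so that, with probability $1-o(1)$, no client exceeds its target by more than $\eta$. Project the estimates onto the ball of radius $C\sqrt n$, where $C^2$ exceeds the variance of $X$. The exceptional events then contribute $o(1)$ to the distortion, by the Cauchy–Schwarz inequality. Finally let $\eta\to0$. ∎

**Achievability in Theorem 3.** Fix $T$. By the type covering lemma [14], for large $K$ there are at most $e^{K(I(\Lambda;T)+\eta)}$ sequences $(t_1,\dots,t_K)$ such that each client's spectrum has, with one of them, a joint empirical law arbitrarily close to that of $(\Lambda,T)$. Assign each client to such a sequence. Use one layer per sequence, and let its clients read the whole layer. Lemma 6 gives (2). ∎

**Achievability in Theorem 5.** Set
$$
a=\frac{s}{\max_j\theta_j},\qquad t_j=\max\Big(a,\ \frac q{\theta_j}-\frac1{\lambda_j}\Big).
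$$
We first bound the loss at each frequency. The derivative of $\psi(p+s)-\psi(p)$ in $p$ is
$$
\Big(\frac1p-\frac1{p+s}\Big)\Big(\frac1p+\frac1{p+s}-1\Big).
$$
The maximum is therefore at $p_*=2/(1+\tau)>1$, where $p_*+s=2/(1-\tau)$. By (3),
$$
\max_{p\ge1}\{\psi(p+s)-\psi(p)\}=\psi(p_*+s)-\psi(p_*)=2\varepsilon.\tag{5}
$$
Let $p=\theta_j/\lambda_j$ and $x=\theta_jt_j$, so that $p+x\ge q$.

- If $p+x\le1$, then (1) is at most $\psi(q)=2\varepsilon$.
- If $p+x>1$, then $x=a\theta_j\le s$. With $p'=\max(p,1)$, (1) is at most $\psi(p'+s)-\psi(p')\le2\varepsilon$.

The precisions $t_j$ thus give losses at most $\varepsilon$.

We now choose the layers. The first has constant precision $a$ and is served to everyone. Its stored rate is at most $\max_jR_j$. If $s\ge\beta q$, then $t_j=a$ for all $j$. In that case no other layer is needed, and the code is incremental.

Otherwise, partition $[0,1]$ into finitely many sets $\Omega$ on which the $t_j$ have a fixed order $t_{[1]}\le\dots\le t_{[M]}$, and put $t_{[0]}=a$. For each $\Omega$ and each $i=1,\dots,M$ in turn, serve the layer $(t_{[i]}-t_{[i-1]})\mathbf 1_\Omega$ to the clients of rank at least $i$. Since $(1+\lambda x)/(1+\lambda y)\le x/y$ for $x\ge y>0$, this layer has stored rate at most $\int_\Omega\frac12\ln(t_{[i]}/t_{[i-1]})$. These bounds sum to
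$$\int\tfrac12\ln\frac{\max_jt_j}{a}\le\tfrac12\ln\frac{\beta q}{s}.\qquad∎$$

### 4.2 Proofs of the converses

**Reduction to independent bands.** Consider a fixed band model and codes with bounded rates and distortions. Let $n_b=\lfloor n\alpha_b\rfloor$.

There are $n_b$ real orthonormal sequences in $\ell^2(\mathbb Z)$, band-limited to band $b$, whose total energy outside $\{1,\dots,n\}$ is $o(n)$. Indeed, as in [15], take the leading eigenvectors of $\Pi_bP_n\Pi_b$, where $\Pi_b$ and $P_n$ are the projections on the band and on the window. The nonzero eigenvalues are those of $T_n(\mathbf 1_{\text{band }b})$. They lie in $[0,1]$, and by Szegő's theorem the $n_b$ largest sum to $n_b-o(n)$.

Let $\mathbf X_b$ and $\mathbf G_{j,b}$ be the coordinates, along these sequences, of $X$ and of the noise that defines $Y_j$. These vectors are independent, with laws $\mathcal N(0,\sigma_b^2I)$ and $\mathcal N(0,I)$. Put
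$$\mathbf O_{j,b}=g_{j,b}\mathbf X_b+\mathbf G_{j,b}.$$
We omit the index $b$ to denote all bands together.

The remaining parts of $X$ and of the noises form a variable $\Xi$ independent of these vectors, and $Y_j^n$ is a function of $(\mathbf O_j,\Xi)$. We give $\Xi$ to all decoders. *All entropies and informations involving the sources or the code are conditional on $\Xi$ below.*

Project the decoder's estimate, extended by zero outside the window, onto the chosen sequences. By Bessel's inequality and the bound on the energy outside the window, this estimates $\mathbf X$ with total mean squared error at most $nD_j+o(n)$. Define $t_{j,b}\ge0$ by
$$
I(\mathbf X_b;W_j\,|\,\mathbf X_{<b},\mathbf O_j)=n_b\,r(\lambda_{j,b},t_{j,b}).\tag{6}
$$
Then $h(\mathbf X_b|W_j,\mathbf X_{<b},\mathbf O_j)=\frac{n_b}2\ln(2\pi e\,d(\lambda_{j,b},t_{j,b}))$. The chain rule and the maximum-entropy property of Gaussian vectors give
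$$
R_j\ge\sum_b\alpha_b\,r(\lambda_{j,b},t_{j,b})-o(1),\qquad D_j\ge\sum_b\alpha_b\,d(\lambda_{j,b},t_{j,b})-o(1).\tag{7}
$$

**Removing the encoder's knowledge of the previous requests.** The message $W_j$ may depend on $\mathbf G_j$. Let $\iota_j=I(\mathbf G_j;W_j|\mathbf X)/n$. The $\mathbf G_j$ are independent given $\mathbf X$, so for every set $\mathcal A$ of clients,
$$
n\sum_{j\in\mathcal A}\iota_j\le H\big((W_j)_{j\in\mathcal A}\big).\tag{8}
$$
Let $\mathbf O'_j$ be defined like $\mathbf O_j$, but with a fresh noise $\mathbf G_j'$ independent of everything else. Let $t'_{j,b}$ be defined by (6) with $\mathbf O_j'$ in place of $\mathbf O_j$. The next lemma uses the method of Polyanskiy and Wu [16].

**Lemma 7.** With $\kappa=\max_b\sigma_b^2/\lambda_{j,b}$,
$$
|r(\lambda_{j,b},t_{j,b})-r(\lambda_{j,b},t'_{j,b})|\le\frac{2n}{n_b}\big(10\sqrt{\kappa\iota_j}+\iota_j\big).
$$

*Proof.* We drop the index $j$. Let $\mathbf X_B$ be any set of bands, and let $F=(W_j,\mathbf X_B,\Xi)$. Since $(\mathbf X_B,\mathbf O,\Xi)$ and $(\mathbf X_B,\mathbf O',\Xi)$ have the same law,
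$$
H(W_j|\mathbf X_B,\mathbf O)-H(W_j|\mathbf X_B,\mathbf O')=h(\mathbf O|F)-h(\mathbf O'|F).
$$
Let $f(\cdot|F)$ be the conditional density of $\mathbf O'$. The right side equals
$$
\mathbb E\ln f(\mathbf O'|F)-\mathbb E\ln f(\mathbf O|F)-D(P_{\mathbf O|F}\|P_{\mathbf O'|F}|P_F).
$$
By data processing, the divergence lies in $[0,n\iota]$. For the other two terms we use the following published facts.

- Talagrand's inequality [17]: a law $P$ can be coupled with $\mathcal N(0,I)$ at mean squared distance at most $2D(P\|\mathcal N(0,I))$.
- [16, Proposition 2]: if $Z\sim\mathcal N(0,I)$ is independent of $V$, the density $f$ of $V+Z$ satisfies $\|\nabla\ln f(y)\|\le3\|y\|+4\mathbb E\|V\|$.

Apply the first fact conditionally on $(\mathbf X,W_j,\Xi)$. It gives a coupling with $\mathbb E\|\mathbf O-\mathbf O'\|^2\le2n\iota$ that leaves both expectations unchanged. Apply the second conditionally on $F$, with $V=(g_b\mathbf X_b)_b$.

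The vectors $V,\mathbf O,\mathbf O'$ have second moments at most $n\kappa$. Integrating the gradient from $\mathbf O$ to $\mathbf O'$ and using the Cauchy–Schwarz inequality, we bound the absolute difference of the expectations by
$$7\sqrt{n\kappa}\sqrt{2n\iota}\le10n\sqrt{\kappa\iota}.$$
Finally, (6) is a difference of two entropies of the form $H(W_j|\mathbf X_B,\mathbf O)$. ∎

**One message seen with different side informations.**

**Lemma 8.** Let $\mathbf Z\sim\mathcal N(0,\sigma^2I_k)$, and let $A$ satisfy $I(\mathbf Z;A)<\infty$. For $0<\lambda\le\sigma^2$, let $\mathbf O^\lambda=(1/\lambda-1/\sigma^2)^{1/2}\mathbf Z+\mathbf G$, where $\mathbf G$ is standard Gaussian and independent of $(\mathbf Z,A)$. Define $t(\lambda)$ by $I(\mathbf Z;A|\mathbf O^\lambda)=k\,r(\lambda,t(\lambda))$. Then:

(a) $t(\lambda)$ is nonincreasing in $\lambda$;

(b) for every $\theta>0$ and every finite set of values of $\lambda$, there is a constant $\bar t\ge0$ such that $c_\theta(\lambda,t(\lambda))\ge c_\theta(\lambda,\bar t)$ on that set.

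*Proof.* (a) The conditional entropy power of $\mathbf Z$ given $F=(A,\mathbf O^\lambda)$ is $P=1/(1/\lambda+t(\lambda))$. Let $\lambda'<\lambda$ and $\gamma=1/\lambda'-1/\lambda$. Observing $\mathbf O^{\lambda'}$ is equivalent to observing $\mathbf O^\lambda$ and $\mathbf Z+\mathbf E$, with an independent $\mathbf E\sim\mathcal N(0,I/\gamma)$. We have
$$
h(\mathbf Z|F,\mathbf Z+\mathbf E)=h(\mathbf Z|F)+h(\mathbf E)-h(\mathbf Z+\mathbf E|F).
$$
By the conditional entropy power inequality [18], the last entropy has entropy power at least $P+1/\gamma$. Hence $1/\lambda'+t(\lambda')\ge1/P+\gamma$, that is, $t(\lambda')\ge t(\lambda)$.

(b) Since $t$ is nonincreasing and $t^*_\theta$ is nondecreasing, for all $\lambda,\lambda'$,
$$
\min\{t(\lambda),t^*_\theta(\lambda)\}\le\max\{t(\lambda'),t^*_\theta(\lambda')\}.
$$
Let $\bar t$ be the maximum of the left side over the finite set. It lies between $t(\lambda)$ and $t_\theta^*(\lambda)$ for every $\lambda$ in the set. The claim follows because $c_\theta(\lambda,\cdot)$ is monotone on each side of $t^*_\theta(\lambda)$. ∎

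Thus a given message supplies more precision where the side information is better, whereas water-filling asks for the opposite.

**Converse of Theorem 3.** The closure of the region (2) is convex, as one sees by mixing conditional laws of $T$. It is also upward closed and contained in the nonnegative orthant. By separation, it suffices to show that an achievable triple satisfies, for all $\theta,\nu>0$,
$$
R+\frac D{2\theta}+\nu\rho\ge\inf_T\big\{\mathbb E\,c_\theta(\Lambda,T)+\nu I(\Lambda;T)\big\}.\tag{9}
$$
If $\rho\ge H(\Lambda)$, this follows from (7) with $T=t^*_\theta(\Lambda)$. So assume $\rho+\eta<H(\Lambda)$, and take codes as in Definition 2. Below, $o(1)$ refers to $n\to\infty$ followed by $K\to\infty$.

Let $J$ be uniform on $\mathcal J$, let $\Lambda_b=\lambda_{J,b}$, and let $V=\mathcal I_J$ be the set of positions extracted for $J$. Each $\Lambda_b$ has the law of $\Lambda$, and $\ln M=KH(\Lambda)-o(K)$.

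Apply (8) to each group of clients that share a substream. This gives
$$\mathbb E\,\iota_J\le N(R+\eta)/M,$$
which is exponentially small in $K$. The cost $c_\theta=r+\lambda e^{-2r}/(2\theta)$ is a Lipschitz function of $r\ge0$, and $n/n_b\le2K$ for large $n$. Hence (7), Lemma 7 and Jensen's inequality give
$$
R+\eta+\frac{D+\eta}{2\theta}\ge\frac1K\sum_b\mathbb E\,c_\theta(\Lambda_b,t'_{J,b})-o(1).\tag{10}
$$

Fix $b$. Given $\mathbf X_{<b}$, the observations $\mathbf O'_{j,<b}$ add only independent noise. Therefore $t'_{j,b}$ is the value $t(\lambda_{j,b})$ of Lemma 8 for
$$
\mathbf Z=\mathbf X_b,\qquad A=(W_j,\mathbf X_{<b},\mathbf O'_{j,>b},\Xi).
$$
The joint law of this pair depends on $j$ only through $\mathcal I_j$ and $\lambda_{j,>b}$. Lemma 8(b), applied to the values of $\Lambda$, thus provides a function $T_b$ of $(V,\Lambda_{>b})$ such that
$$
c_\theta(\Lambda_b,t'_{J,b})\ge c_\theta(\Lambda_b,T_b).
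$$
Let $B$ be uniform on $\{1,\dots,K\}$ and independent of $J$, and put $(\Lambda,T)=(\Lambda_B,T_B)$. The average in (10) is at least $\mathbb E\,c_\theta(\Lambda,T)$. Moreover,
$$
\begin{aligned}
I(\Lambda;T)&\le H(\Lambda)-\frac1K\sum_bH(\Lambda_b|V,\Lambda_{>b})\\
&=H(\Lambda)-\frac{H(J|V)}K\\
&\le H(\Lambda)-\frac{\ln M-\ln N}K\ \le\ \rho+\eta+o(1).
\end{aligned}
$$
Letting $\eta\to0$ proves (9). ∎

**Proof of Corollary 4.** (a) One layer of precision $1/\delta$ achieves $R_\delta$.

Conversely, suppose that $(R,D,0)$ is achievable, and approximate it by triples (2) with $I(\Lambda;T)\to0$. Replacing $T$ by $\min(T,1/\theta)$ does not increase the cost and makes it bounded. Pinsker's inequality then gives
$$R+D/(2\theta)\ge\min_t\mathbb E\,c_\theta(\Lambda,t).$$
Write $d=d(\Lambda,t)$. Since $\partial_td=-d^2$, the derivative of $\mathbb E\,c_\theta(\Lambda,t)$ is $\frac12(\mathbb Ed-\mathbb Ed^2/\theta)$. The ratio $\mathbb Ed^2/\mathbb Ed$ decreases in $t$, because $(\mathbb Ed^2)^2\le\mathbb Ed\;\mathbb Ed^3$. Take $\theta$ equal to this ratio at $t=1/\delta$. Then $1/\delta$ is the minimizer, and $R\ge R_\delta$.

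Sending the whole stored string to every client gives a code with $N=1$. This proves the claims on storage and on incremental codes. Finally, the unique Wyner–Ziv allocation has distortions of the form $\min(\Lambda,\theta)$. These can equal $d(\Lambda,1/\delta)$ only if $\Lambda$ is constant.

(b) The choice $T=t^*_\theta(\Lambda)$ gives the Wyner–Ziv point, and $H(T)=H(\max(\Lambda,\theta))$. Conversely, $\mathbb E\,c_\theta(\Lambda,T)\to\mathbb E\,c_\theta^*(\Lambda)$ forces $T-t^*_\theta(\Lambda)\to0$ in probability. Fano's inequality then gives $\liminf I(\Lambda;T)\ge H(t^*_\theta(\Lambda))$. ∎

**Converse of Theorem 5.** Suppose that $(\varepsilon,\Delta)$ is guaranteed. Clearly $\Delta\ge0$. Fix $\sigma^2>1$, and put
$$
\Gamma=\tfrac12\ln(\beta\sigma^2)+\tfrac12+\varepsilon,\qquad P=e^{2\Gamma/\alpha}.
$$
Consider the following band model, where $p_*$ is as in (5).

| | Band 1, width $\alpha$ | Band 2, width $1-\alpha$ | Water level |
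|---|---|---|---|
| Spectrum of $X$ | $P$ | $\sigma^2$ | |
| $\lambda_0$ | $1/\beta$ | $\sigma^2$ | $1/\beta$ |
| $\lambda_1=\dots=\lambda_m$ | $P$ | $1/p_*$ | $1$ |

Client 0 needs a fine description of band 2. The other clients can afford only a coarse one, but the narrow band 1 makes their transmissions the longest.

Take codes with losses at most $\varepsilon+\eta$ and overhead at most $\Delta+\eta$. Here $o(1)$ refers to $n\to\infty$, then $m\to\infty$ and $\eta\to0$, then $\alpha\to0$. When we analyze clients $j\ge1$, we include $\mathbf G_0$ in $\Xi$. This is allowed because $\mathbf G_0$ is independent of $\mathbf X$ and of their noises.

*Consequences of the loss constraints.* By (7), for every client,
$$\sum_b\alpha_b\big(c_{\theta_j}(\lambda_{j,b},t_{j,b})-c^*_{\theta_j}(\lambda_{j,b})\big)\le\varepsilon+o(1),$$
and each term is nonnegative. On band 2, relations (1), (3) and (5) give
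$$
\sigma^{-2}+t_{0,2}\ge\beta q-o(1),\qquad t_{j,2}\le s+o(1)\quad(j\ge1).\tag{11}
$$
On band 1, for $j\ge1$, the number $y=1/P+t_{j,1}$ satisfies $\psi(y)=O(1/\alpha)$. Since $\psi(y)\ge1/(2y)-1$, we get $1/y=O(1/\alpha)$. Therefore
$$
\alpha\,r(P,t_{j,1})=\Gamma+\tfrac\alpha2\ln y\ge\Gamma-o(1).\tag{12}
$$

*Upper bound on the transmission rates.* The loss constraint gives $R_0\le\Gamma+\eta$. For $j\ge1$, (7) and (11) give $D_j\ge1/(p_*+s)-o(1)$. Hence
$$R_j\le\Gamma+\frac1{2p_*}+\varepsilon-\frac1{2(p_*+s)}+o(1).$$
By (5), this yields
$$
\max_{j\ge0}R_j\le\Gamma+\tfrac12\ln(1+s/p_*)+o(1).\tag{13}
$$

*Lower bound on the storage.* The rate $S$ is bounded independently of $m$. By (8), some client $j\ge1$ has $\iota_j\le S/m$. Fix this client and write $t'=t'_{j,2}$. By Lemma 7 and (11), $t'=t_{j,2}+o(1)\le s+o(1)$.

The bits outside $\mathcal I_j$ have rate $S-R_j$, so
$$
n(S-R_j)\ge I(\mathbf X_2;W|\mathbf X_1,\mathbf G_0)-I(\mathbf X_2;W_j|\mathbf X_1,\mathbf G_0).
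$$
Since $g_{0,2}=0$, the pairs $(\mathbf X_1,\mathbf G_0)$ and $(\mathbf X_1,\mathbf O_0)$ determine each other. The first term is thus at least $n_2\,r(\sigma^2,t_{0,2})$.

For the second term, apply Lemma 8(a) to $\mathbf Z=\mathbf X_2$ and $A=(W_j,\mathbf X_1,\mathbf G_0,\Xi)$. The term equals $n_2\,r(\sigma^2,t(\sigma^2))$, and $t(\sigma^2)\le t(1/p_*)=t'$. Using also (7), (11) and (12), we obtain
$$
S\ge\Gamma+\tfrac12\ln\Big(1+\frac{t'}{p_*}\Big)+\tfrac12\ln\frac{\beta q}{\sigma^{-2}+t'}-o(1).
$$
Because $p_*>\sigma^{-2}$, the right side decreases in $t'$, so we may replace $t'$ by $s$. Subtracting (13) gives
$$
\Delta\ge\tfrac12\ln\frac{\beta q}{s+\sigma^{-2}}.
$$
Letting $\sigma^2\to\infty$ proves (4). Incremental codes have zero overhead, so they require $s\ge\beta q$. ∎

### 4.3 Examples

**Two-level spectrum.** Let $\Lambda=100$ with probability $1/5$ and $\Lambda=0.35$ otherwise. Take $\delta=1$, so that $D\approx0.4054$. The Wyner–Ziv rate is about $0.732$ bit. By Corollary 4, as $K\to\infty$ every incremental code needs about $0.839$ bit, and reaching the Wyner–Ziv rate requires about $2^{0.722K}$ distinct substreams.

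**Worst spectrum at a prescribed distortion.** The constant $\varepsilon^*$ is also the supremum, over $\Lambda$ and $\delta$, of the gap $R_\delta-R^{\rm WZ}(D)$ in Corollary 4(a). To see this, take the parameters (3) at $\varepsilon^*$, where $s=q$.

For the upper bound, choose $\theta$ as in the proof of the corollary. The loss bound of Section 4.1 gives
$$
R_\delta+\frac D{2\theta}\le\mathbb E\,c_\theta(\Lambda,s/\theta)\le\mathbb E\,c^*_\theta(\Lambda)+\varepsilon^*\le R^{\rm WZ}(D)+\frac D{2\theta}+\varepsilon^*.
$$
For the lower bound, take $\delta=1/s$. Let $\Lambda=P$ with a rational probability tending to $\tau/(\tau+1/s-1)\approx0.185$, let $\Lambda=1/p_*$ otherwise, and let $P\to\infty$. In the limit, $D$ equals the water-filling distortion at level $1$, and both values of $\Lambda$ have excess cost $\varepsilon^*$. The gap therefore tends to $\varepsilon^*$.

**Storage needed for smaller losses.** For a common water level, Theorem 5 gives the following rounded values, in bits per symbol.

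| Loss $\varepsilon$ | $0.001$ | $0.01$ | $0.05$ | $0.1083\ldots$ |
|---|---|---|---|---|
| Least guaranteed overhead $\Delta$ | $3.71$ | $1.97$ | $0.67$ | $0$ |

Allowing the water levels to differ by a factor $\beta$ adds exactly $\frac12\log_2\beta$ bits to each entry.

## 5 Conclusion

For Gaussian sources with memory, the double optimality of lossless SMRA fails in general, and we have measured the failure exactly in two ways. On rearrangement families with many bands, the white test channel of [1] is optimal unless the server distinguishes exponentially many substreams, and the whole trade-off has a single-letter form. In the worst case over models with a common water level, the same test channel gives the best Lagrangian guarantee available to an incremental code, $0.1083\ldots$ bit. Any smaller loss requires the storage overhead (4). Theorem 3 leaves the storage unconstrained, and the joint trade-off between storage and the number of substreams is not addressed here.

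## References

[1] E. Dupraz, T. Maugey, A. Roumy, M. Kieffer, "Rate-distortion performance of sequential massive random access to Gaussian sources with memory," arXiv:1801.05655, 2018.

[2] E. Dupraz, T. Maugey, A. Roumy, M. Kieffer, "Transmission and storage rates for sequential massive random access," arXiv:1612.07163.

[3] A. D. Wyner, "The rate-distortion function for source coding with side information at the decoder II: General sources," *Information and Control*, vol. 38, 1978; T. Berger, *Rate Distortion Theory*, Prentice-Hall, 1971.

[4] C. Heegard, T. Berger, "Rate distortion when side information may be absent," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[5] A. H. Kaspi, "Rate-distortion function when side-information may be present at the decoder," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[6] C. Tian, S. N. Diggavi, "Side-information scalable source coding," arXiv:0707.4597.

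[7] C. T. K. Ng, C. Tian, A. J. Goldsmith, S. Shamai, "Minimum expected distortion in Gaussian source coding with fading side information," arXiv:0812.3709.

[8] S. Watanabe, "The rate-distortion function for product of two sources with side-information at decoders," arXiv:1105.2864.

[9] S. Unal, A. B. Wagner, "Vector Gaussian rate-distortion with variable side information," arXiv:1612.03455.

[10] A. Harbuzova, O. Ordentlich, Y. Polyanskiy, "Price of metric universality in vector quantization is at most 0.11 bit," arXiv:2602.05790, 2026.

[11] Y. Sun, M. L. Honig, "Asymptotic capacity of multicarrier transmission with frequency-selective fading and limited feedback," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[12] A. Böttcher, B. Silbermann, *Introduction to Large Truncated Toeplitz Matrices*, Springer, 1999.

[13] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013; E. C. Song, P. Cuff, H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

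[14] I. Csiszár, J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[15] D. Slepian, "Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: The discrete case," *Bell Syst. Tech. J.*, vol. 57, 1978.

[16] Y. Polyanskiy, Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016, arXiv:1504.04419.

[17] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[18] P. P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 20, 1974.
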